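\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Swap engines generate all entropy production distributions of time-symmetrically driven Markov processes with even variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong detailed fluctuation theorem fixes the odd part of $\ln P(\Sigma)$ and leaves the even part free. We determine what Markovian dynamics adds at finite time, for time-symmetric protocols and variables that are even under time reversal. The joint distribution of the entropy production and the currents is always a mixture of swap-engine distributions. Conversely, every such mixture is a limit of undriven thermal relaxations. This classification gives the optimal uncertainty relation for currents and the optimal lower bound for apparent violations of the second law in this class. Both decay as $e^{-\langle\Sigma\rangle/2}$, whereas the fluctuation theorem alone gives $e^{-\langle\Sigma\rangle}$. In contrast, the distribution of maximal information on the real line or on a full lattice belongs to the class. Finally, we show that a quantum system with degenerate levels, simply cooling in a thermal bath, can produce a distribution outside the class.
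\end{abstract}
\maketitle

{\bf \emph{Introduction -}} The entropy production $\Sigma$ of a small system fluctuates between runs of an experiment. In steady states, in heat exchange and under time-symmetric driving, its distribution obeys the strong detailed fluctuation theorem (DFT) \cite{Evans,JW,Seifert},
\begin{equation}
\label{DFT}
P(\Sigma)=e^{\Sigma}P(-\Sigma).
\end{equation}
Equivalently, $g(\Sigma):=e^{-\Sigma/2}P(\Sigma)$ is even.

Many bounds have been obtained by optimizing over all solutions of (\ref{DFT}). One is the thermodynamic uncertainty relation (TUR) for a current $J$ \cite{Merhav,Proesmans,Hasegawa}. Its tight form is \cite{Timpanaro}
\begin{equation}
\label{oldTUR}
\var(J)\geq f(\langle\Sigma\rangle)\langle J\rangle^2,
\end{equation}
where $f(x)=1/\sinh^2y$ and $y\tanh y=x/2$. It can be improved if the probability of $\Sigma=0$ is also known \cite{Hegde}. Another is the lower bound for the probability of negative entropy production \cite{Merhav,SalazarViolation}, recently extended to quantum trajectories \cite{Salazar2026}. Both are saturated by distributions with two points. At the opposite extreme, Salazar \cite{Salazar} showed that the Shannon entropy of $\Sigma$ at a given mean is largest for the maximal distribution
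\begin{equation}
\label{maximal}
P_M(\Sigma)=\frac{1}{Z(\lambda)}\exp\Big(\frac{\Sigma}{2}-\lambda\frac{\Sigma}{2}\tanh\frac{\Sigma}{2}\Big).
\end{equation}

Reference \cite{Salazar} ends by observing that the dynamics probably imposes constraints beyond (\ref{DFT}), which could prevent saturation. Particular constraints are known for Markovian steady states \cite{Barato,Horowitz,Pigolotti}. Here we ask for all of them: which distributions can a Markov process produce in a finite time?

The answer is built from swap engines \cite{Campisi,Sacchi}. Prepare two copies of a system at inverse temperatures $\beta_1$ and $\beta_2$, and exchange their states. The entropy production is $\Delta\beta(E-E')$, where $\Delta\beta=\beta_2-\beta_1$ and the energies $E,E'$ are independent. Allowing for $N\geq0$ further charges, we call the law of
\begin{equation}
\label{swap}
(\Sigma,J)=(X-Y,\,U-V)\in\mathbb{R}\times\mathbb{R}^N
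\end{equation}
a \emph{swap law} if $(X,U)$ and $(Y,V)$ are independent, with laws $\mu$ and $\nu$ related by
\begin{equation}
\label{tilt}
\mu(dx,du)=c\,e^{x}\,\nu(dx,du)
\end{equation}
for a constant $c>0$. Let $\mathcal{S}$ be the set of all mixtures, discrete or continuous, of swap laws. Our main result is the following.

\medskip
\noindent{\bf Theorem 1.} {\it (a) Consider a Markov process whose variables are even under time reversal, and whose path law $\mathbb{P}$ has the same null sets as its time reverse $\mathbb{P}^\dagger$. The joint law of $\Sigma=\ln(d\mathbb{P}/d\mathbb{P}^\dagger)$ and any $N$ currents belongs to $\mathcal{S}$.

(b) The set $\mathcal{S}$ is closed under weak convergence.

(c) Fix $\tau>0$ and $\beta_1\neq\beta_2$. Every law in $\mathcal{S}$ is a weak limit of laws produced in time $\tau$ by irreducible finite-state jump processes that start in equilibrium at $\beta_1$ and have constant rates obeying detailed balance at $\beta_2$.}
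\medskip

For time-symmetric protocols this $\Sigma$ is the entropy production in (\ref{DFT}). Thus $\mathcal{S}$ is exactly the closure of the realizable distributions, whatever the size of the system or its distance from equilibrium. In particular, for bounded continuous $\varphi$, an inequality $\langle\varphi(\Sigma,J)\rangle\geq0$ holds for all these processes if and only if it holds for every single swap.

The two-point distributions lie outside $\mathcal{S}$, and the bounds that they saturate are replaced by the following ones.

\medskip
\noindent{\bf Theorem 2.} {\it Consider a process as in Theorem 1(a), with $0<\langle\Sigma\rangle<\infty$.

(a) Every current with finite variance satisfies
\begin{equation}
\label{newTUR}
\var(J)\geq\tfrac12 f\big(\tfrac12\langle\Sigma\rangle\big)\langle J\rangle^2 .
\end{equation}

(b) Let $t>0$ solve $\langle\Sigma\rangle=\sigma_t$, where
\begin{equation}
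\label{sigmat}
\sigma_t=\frac{2(t\cosh t-\sinh t)}{t+\sinh t}.
\end{equation}
Then $v:=P(\Sigma<0)+\tfrac12P(\Sigma=0)$ satisfies
\begin{equation}
\label{violation}
v\geq v_t:=\frac{t^2+t+2\sinh t-e^{-t}(2t+\sinh t)}{2(t+\sinh t)^2}.
\end{equation}

Both bounds are optimal at every value of $\langle\Sigma\rangle$: they are attained in $\mathcal{S}$ and approached by thermal relaxations.}
\medskip

For large $\langle\Sigma\rangle$, the coefficient $4e^{-\langle\Sigma\rangle}$ in (\ref{oldTUR}) becomes $2e^{-\langle\Sigma\rangle/2}$. The DFT bound for $v$, which behaves as $e^{-\langle\Sigma\rangle}$, becomes $(2/e)e^{-\langle\Sigma\rangle/2}$. High precision therefore costs asymptotically twice the dissipation that the DFT requires.

After proving these theorems, we show that (\ref{maximal}) belongs to $\mathcal{S}$ on the line and on a full lattice, and that quantum thermalization can leave $\mathcal{S}$.

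{\bf \emph{Formalism -}} A trajectory $\gamma$ is a path on $[0,\tau]$ in a Polish state space, right continuous with left limits. Almost surely it has no jump at $\tau/2$ or $\tau$. Jumps may carry labels for the channels that cause them. The reversed trajectory $\gamma^\dagger$ visits the same states in the opposite order, through the reverse channels. That the states are unchanged is what we mean by even variables. This covers the usual jump processes and overdamped diffusions, and excludes momenta.

For example, consider a jump process with initial law $p$ and rates $k_t=k_{\tau-t}$. The waiting factors cancel between $\gamma$ and $\gamma^\dagger$, so
\begin{equation}
\label{pathEP}
\Sigma=\ln\frac{p(\gamma_0)}{p(\gamma_\tau)}+\sum_{\rm jumps}\ln\frac{k_t(s\to s')}{k_t(s'\to s)}.
\end{equation}
This is the total entropy production in a steady state or over a period of a periodic state. For a cyclic protocol starting from equilibrium it is the dissipated work in thermal units. For a system that starts at $\beta_1$ and releases heat $Q$ to a bath at $\beta_2$, it is $\Delta\beta\,Q$ \cite{Seifert,JW}.

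Let $\gamma'$ and $\gamma''$ be the restrictions of $\gamma$ and $\gamma^\dagger$ to $[0,\tau/2]$. By a \emph{current} we mean an observable
\begin{equation}
\label{current}
J=j(\gamma')-j(\gamma''),
\end{equation}
with $j$ measurable. This includes every sum over jumps with increments $d_t(s\to s')=-d_{\tau-t}(s'\to s)$. It also includes the heat and work of a time-symmetric protocol, and the change of any state function.

\emph{Proof of Theorem 1(a).} We condition on the state $m$ at time $\tau/2$. This is the device that links the Markov property to reflection positivity in Euclidean field theory \cite{OS,Neeb}. Let $\rho$ be the law of $m$. Given $m$, the halves $\gamma'$ and $\gamma''$ are independent, with laws $\mu_m$ and $\nu_m$ on the same space. Time reversal fixes $m$ and exchanges the halves. Hence
\begin{equation}
\mathbb{P}=\!\int\!\rho(dm)\,\mu_m\otimes\nu_m,\quad
\mathbb{P}^\dagger=\!\int\!\rho(dm)\,\nu_m\otimes\mu_m .
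\end{equation}
The law of $m$ is the same in both. Therefore $\mu_m\otimes\nu_m=e^{\Sigma}\,\nu_m\otimes\mu_m$ for almost every $m$. It follows that $\mu_m$ and $\nu_m$ have the same null sets, and that
\begin{equation}
\Sigma=\ell_m(\gamma')-\ell_m(\gamma''),\qquad \ell_m=\ln\frac{d\mu_m}{d\nu_m}.
\end{equation}
The laws of $(\ell_m,j)$ under $\mu_m$ and $\nu_m$ satisfy (\ref{tilt}) with $c=1$. So the conditional law of $(\Sigma,J)$ given $m$ is a swap law. \hfill$\square$

\emph{Proof of Theorem 1(b).} We first show that the swap laws form a closed set. Suppose that $\xi_n-\zeta_n$ converges in law, where $\xi_n$ and $\zeta_n$ are independent and their laws satisfy (\ref{tilt}). Subtract from both the vector of medians of $\zeta_n$. This changes only the constant in (\ref{tilt}). For each coordinate, independence now gives
\[
\Pr(|\xi_n|>R)\leq2\Pr(|\xi_n-\zeta_n|>R).
\]
Thus $\xi_n$ is tight, and then so is $\zeta_n$. Along a subsequence their laws $\mu_n,\nu_n$ converge to probability measures $\mu,\nu$.

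For continuous $\varphi$ with compact support, $\int\varphi\,d\mu_n=c_n\int e^x\varphi\,d\nu_n$. Choosing $\varphi$ with $\int e^x\varphi\,d\nu>0$ shows that $c_n$ has a finite limit $c$. Then (\ref{tilt}) holds in the limit, and $c>0$ because $\mu\neq0$.

Now let the mixtures $P_n=\int S\,\rho_n(dS)$ converge to $P$, where each $\rho_n$ is a probability measure on swap laws $S$. Choose compact sets $K_i$ with $P_n(K_i^c)\leq4^{-i}$ for all $n$. The set
\[
\{S:\ S(K_i^c)\leq2^{-i}\text{ for all }i\geq I\}
\]
is compact by Prokhorov's theorem. By Markov's inequality its $\rho_n$-measure is at least $1-2^{1-I}$. So a subsequence of $\rho_n$ converges to a probability measure $\rho_\infty$ on the closed set of swap laws, and $P=\int S\,\rho_\infty(dS)$. \hfill$\square$

\emph{Proof of Theorem 1(c).} Every mixture is a weak limit of finite mixtures. Every swap law is a limit of swap laws with finitely many atoms: restrict $\nu$ to a large box, round to a fine grid, normalize, and define $\mu$ by (\ref{tilt}). Both measures converge because $\int e^xd\nu<\infty$. It is therefore enough to treat finitely many pairs $(\mu_m,\nu_m)$, with finite supports and weights $w_m>0$.

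For each atom $(x,u)$ of $\mu_m$, introduce
\[
\big\lceil K\,w_m\,\mu_m(x,u)\,e^{\beta_1E}\big\rceil
\]
states with block label $m$, energy $E=x/\Delta\beta$ and charge $u$. As $K\to\infty$, the Gibbs state at $\beta_1$ gives $(m,x,u)$ the probability $w_m\mu_m(x,u)$. The Gibbs state at $\beta_2$, conditioned on block $m$, tends to a multiple of $e^{-x}\mu_m$, which is $\nu_m$.

Let the rate from $s$ to $s'$ be $\Gamma e^{-\beta_2E_{s'}}$ within a block and $\Gamma^{-1}e^{-\beta_2E_{s'}}$ between blocks. These rates are irreducible and obey detailed balance at $\beta_2$. By (\ref{pathEP}), $\Sigma=x(\gamma_0)-x(\gamma_\tau)$. Take $J=u(\gamma_0)-u(\gamma_\tau)$. As $\Gamma\to\infty$, the process stays in its initial block and ends in an independent sample of the Gibbs state of that block. Letting $\Gamma\to\infty$ and then $K\to\infty$ gives the required law. \hfill$\square$

The theorem has a simple form in terms of $g$. For one swap with $N=0$, let $a=c^{-1/2}e^{-x/2}\mu=c^{1/2}e^{x/2}\nu$. Then
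\begin{equation}
\label{auto}
g(\Sigma)=\iint\delta(\Sigma-x+y)\,a(dx)\,a(dy).
\end{equation}
Conversely, any nonzero measure $a\geq0$ with $\int e^{\pm x/2}da<\infty$ gives a multiple of a swap law in this way. So $P\in\mathcal{S}$ means that $g$ is a mixture of autocorrelations of nonnegative measures. The Fourier transform and the Cauchy--Schwarz inequality give, for all real $k$ and $x$,
\begin{gather}
\label{PD}
\langle e^{-\Sigma/2}\cos k\Sigma\rangle\geq0,\\
\label{atom}
P(\Sigma=x)\leq e^{x/2}P(\Sigma=0).
\end{gather}
A distribution on two points $\pm b$ violates (\ref{atom}). Since $\mathcal{S}$ is closed, the processes of Theorem 1 cannot even approach it.

Equation (\ref{auto}) also explains the examples of Ref.~\cite{Salazar}. The bosonic mode, the Gaussian and the levitated nanoparticle are single swaps, with $a$ a geometric, Gaussian and gamma measure, respectively. For the qubit engine $a$ has two atoms.\footnote{This gives $g(0)\geq2g(b)$ on the support $\{0,\pm b\}$. The expression $P\propto e^{\Sigma/2}$ given for this engine in Ref.~\cite{Salazar} therefore needs a correction at $\Sigma=0$, where two initial configurations contribute.}

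{\bf \emph{Application to the uncertainty relation -}} We prove Theorem 2(a). For a single swap, the inequality amounts to a known bound for the symmetrized relative entropy at given means and variances \cite{Nishiyama,SalazarQRE}. We derive it in a form that passes to mixtures.

For one swap with a scalar current, let $\sigma=\langle\Sigma\rangle$, $\Delta=\langle J\rangle$ and $W=\var(J)=\var_\mu(u)+\var_\nu(u)$. Put
\[
\pi=\frac{\mu+\nu}{2},\qquad \ell=\ln\frac{d\mu}{d\nu},\qquad r=\tanh\frac{\ell}{2}.
\]
Then $\mu-\nu=2r\pi$, so $\int r\,d\pi=0$ and $\Delta=2\int ru\,d\pi$. Also $\var_\pi(u)=W/2+\Delta^2/4$. The Cauchy--Schwarz inequality gives
\[
\Delta^2\leq(2W+\Delta^2)\int r^2d\pi .
\]
The function $F(z)=4\sqrt z\artanh\sqrt z$ is increasing and convex on $[0,1)$, since its Taylor coefficients are nonnegative. Hence
\[
\sigma=2\int r\ell\,d\pi=\int F(r^2)\,d\pi\geq F\Big(\int r^2d\pi\Big).
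\]
Together these give $\Delta^2\leq F^{-1}(\sigma)(2W+\Delta^2)$.

Now let an overline denote the average over the components of a mixture. The law of total variance gives $2\overline W+\overline{\Delta^2}\leq2\var(J)+\langle J\rangle^2$. By the Cauchy--Schwarz inequality and the concavity of $F^{-1}$,
\begin{equation}
\langle J\rangle^2=\overline{\Delta}^{\,2}\leq F^{-1}(\langle\Sigma\rangle)\big[2\var(J)+\langle J\rangle^2\big].
\end{equation}
Write $\langle\Sigma\rangle=4y\tanh y$, so that $F^{-1}(\langle\Sigma\rangle)=\tanh^2y$. Rearranging gives $\langle J\rangle^2\leq2\sinh^2y\,\var(J)$, which is (\ref{newTUR}).

For equality, take the qubit swap with
\[
\mu(\pm2y)=\nu(\mp2y)=\tfrac12(1\pm\tanh y)
\]
and $J=\Sigma$. Its mean is $4y\tanh y$ and its variance is $8y^2/\cosh^2y$. The relaxations of Theorem 1(c) approach this law on the same three points, so their moments converge as well. \hfill$\square$

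{\bf \emph{Application to apparent violations of the second law -}} We prove Theorem 2(b). For one swap, $1-v$ is the area under the receiver operating characteristic for testing $\mu$ against $\nu$. Bounds for this area in terms of one-sided relative entropies appear in Ref.~\cite{Khajavi}. Here we need the symmetrized one.

Let $q(z)$, $0<z<1$, be the nondecreasing quantile function of $d\mu/d\nu$ under $\nu$. Then $q>0$ and $\int_0^1q\,dz=1$. We may write $\Sigma=\ln q(z)-\ln q(z')$, where $z$ has density $q$ and $z'$ is independent and uniform. On an interval where $q$ is constant, the two orderings of $z$ and $z'$ are equally likely. Hence $v=\Pr(z<z')$, and
\begin{equation}
v=\int_0^1(1-z)\,q\,dz,\qquad\langle\Sigma\rangle=\int_0^1\phi(q)\,dz,
\end{equation}
where $\phi(q)=(q-1)\ln q$ is convex.

Fix $t>0$ and let $\kappa=2(t+\sinh t)$. Consider the swap with densities
\begin{equation}
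\label{extremal}
\mu_t(x)=\frac{1+e^{x}}{\kappa},\qquad\nu_t(x)=\frac{1+e^{-x}}{\kappa}
\end{equation}
on $[-t,t]$. Its quantile function is $q_t(z)=e^x$, where $\kappa z=x+t+e^t-e^{-x}$. Its values of $\langle\Sigma\rangle$ and $v$ are
\begin{gather*}
\frac{1}{\kappa}\int_{-t}^t2x\sinh x\,dx=\sigma_t,\\
\frac1{\kappa^2}\int_{-t}^t(1+e^x)(t-x+e^{-x}-e^{-t})\,dx=v_t .
\end{gather*}
Moreover, $\phi'(q_t)=x+1-e^{-x}=\kappa z+C$ for a constant $C$. Convexity gives $\phi(q)\geq\phi(q_t)+(\kappa z+C)(q-q_t)$. Integrating, and using $\int q\,dz=\int q_t\,dz=1$, we obtain
\begin{equation}
\label{tangent}
\langle\Sigma\rangle+\kappa v\geq\sigma_t+\kappa v_t .
\end{equation}
This inequality is linear in the distribution, so it holds throughout $\mathcal{S}$.

The derivative of $\sigma_t$ has the sign of $t^2\sinh t+(\sinh t-t)(1+\cosh t)>0$, and $\sigma_t$ runs from $0$ to $\infty$. Choosing $\sigma_t=\langle\Sigma\rangle$ in (\ref{tangent}) proves (\ref{violation}).

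Equality holds for (\ref{extremal}). That law has no atoms, and its approximations in Theorem 1(c) have uniformly bounded support. So both $v$ and $\langle\Sigma\rangle$ converge along them. \hfill$\square$

For large $t$ one has $\sigma_t=2t-2+o(1)$ and $v_t\sim2e^{-t}$, which gives the asymptotic form stated in the introduction.

{\bf \emph{Application to the maximal distribution -}} On $\mathbb{R}$ or on a lattice $b\mathbb{Z}$, the distribution (\ref{maximal}) is normalizable exactly when $\lambda>1$.

\medskip
\noindent{\bf Proposition 3.} {\it On either support, $P_M\in\mathcal{S}$ for every $\lambda>1$. On $\mathbb{R}$, it is exactly the entropy production law of a stationary overdamped particle on a ring, driven by a suitable frozen random force.}
\medskip

\emph{Proof.} Let $b_n=(2n-1)^2\pi^2$. The partial fraction expansion of $\tanh$ gives
\begin{align*}
\frac\Sigma2\tanh\frac\Sigma2&=\sum_{n\geq1}\frac{2\Sigma^2}{\Sigma^2+b_n}\\
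&=2\sum_{n\geq1}\int_0^\infty(1-e^{-s\Sigma^2})\,b_ne^{-b_ns}ds .
\end{align*}
For each $n$, draw a Poisson number, with mean $2\lambda$, of exponential variables of rate $b_n$, all independently. Let $T$ be the sum of all these variables. It has mean $\lambda/4$ and is positive almost surely. The compound Poisson formula gives
\begin{equation}
\label{gaussmix}
e^{-\Sigma/2}P_M(\Sigma)=Z^{-1}\,\mathbb{E}\,e^{-T\Sigma^2}.
\end{equation}
Each Gaussian is an autocorrelation:
\begin{equation}
e^{-T\Sigma^2}=\sqrt{4T/\pi}\int e^{-2Tx^2}e^{-2T(x-\Sigma)^2}dx .
\end{equation}
This proves $P_M\in\mathcal{S}$ on the line. For $\Sigma\in b\mathbb{Z}$, write $x=\theta+bk$ with $0\leq\theta<b$. The integral becomes a mixture over $\theta$ of the autocorrelations of $a_\theta=\sum_ke^{-2T(\theta+bk)^2}\delta_{\theta+bk}$. This proves the lattice case.

On the line, (\ref{gaussmix}) says that $P_M$ is a mixture of normal laws with mean $\sigma=1/(4T)$ and variance $2\sigma$. The stationary process $dx=h\,dt+\sqrt2\,dW$ on a ring has $\Sigma=h\int dx$, which is normal with mean $h^2\tau$ and variance $2h^2\tau$. It remains to draw $h^2\tau$ from the mixing law and keep $h$ fixed. \hfill$\square$

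Thus, on these supports, the information bound of Ref.~\cite{Salazar} is still attained after all the Markovian constraints are imposed.

{\bf \emph{Application to quantum thermalization -}} Theorem 1 implies constraints beyond (\ref{PD}). Suppose that $P\in\mathcal{S}$ is supported on $b\mathbb{Z}$, and let $g_k=\sqrt{P(kb)P(-kb)}$. Then
\begin{equation}
\label{Horn}
\sum_{k\equiv\pm1\ ({\rm mod}\ 5)}g_k\leq\frac12\sum_kg_k .
\end{equation}
It suffices to prove this for one swap, where $a$ is carried by a translate of $b\mathbb{Z}$. Let $a_1,\dots,a_5$ be its masses on the residue classes modulo five. Inequality (\ref{Horn}) is the nonnegativity of the Horn form \cite{Hall},
\begin{multline*}
\Big(\sum_ia_i\Big)^2-4\sum_ia_ia_{i+1}=(a_1-a_2+a_3+a_4-a_5)^2\\
+4a_2a_4+4a_3(a_5-a_4),
\end{multline*}
with $a_6=a_1$. A cyclic relabeling ensures $a_5\geq a_4$, and every term on the right is then nonnegative.

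Like a Bell inequality, (\ref{Horn}) does not depend on the number of hidden states. We now show that quantum systems can violate it. Earlier signatures of quantum behavior in heat exchange use quasiprobabilities or a quantum memory \cite{Levy,Oliveira}. Here we use only two energy measurements on a thermal initial state.

By a \emph{quantum relaxation} we mean a finite-dimensional system with Hamiltonian $H=\sum_iE_i\Pi_i$ that obeys $\dot\varrho=-i[H,\varrho]+\mathcal{D}\varrho$. The dissipator has the Davies form \cite{Davies},
\begin{equation}
\mathcal{D}=\sum_k\big(D[V_k]+e^{-\beta_2\omega_k}D[V_k^\dagger]\big),
\end{equation}
where $[H,V_k]=-\omega_kV_k$ and $D[V]\varrho=V\varrho V^\dagger-\frac12\{V^\dagger V,\varrho\}$. No Lamb shift is included. The initial state is $e^{-\beta_1H}/Z_1$, and the energy is measured at times $0$ and $\tau$. The outcomes $E_i$ and $E_j$ give $Q=E_i-E_j$ and $\Sigma=\Delta\beta\,Q$.

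\medskip
\noindent{\bf Theorem 4.} {\it Fix energy levels $0=E_0<E_1<\dots<E_n$, with arbitrary degeneracies.

(a) For every quantum relaxation there are positive semidefinite matrices $A_0,\dots,A_n$ such that
\begin{equation}
\label{cpsd}
\sqrt{P(Q)P(-Q)}=\sum_{E_i-E_j=Q}\Tr(A_iA_j).
\end{equation}

(b) Let $A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices and let $A_0=0$. The right side of (\ref{cpsd}) is a limit of positive multiples of the left side, along quantum relaxations with $\beta_2>\beta_1>0$.

(c) There is a quantum relaxation with six equally spaced levels whose entropy production law is not in $\mathcal{S}$.}
\medskip

Matrices with entries $\Tr(A_iA_j)$ are called completely positive semidefinite \cite{Laurent}. When the $A_i$ commute, (\ref{cpsd}) is a sum of autocorrelations as in (\ref{auto}).

\emph{Proof of (a).} Operators that commute with $H$ form an invariant subspace, on which the Hamiltonian term vanishes. On this subspace use the inner product $(X,Y)=\Tr(e^{\beta_2H}X^\dagger Y)$. The identity $V_k^\dagger e^{\beta_2H}=e^{-\beta_2\omega_k}e^{\beta_2H}V_k^\dagger$ gives
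\[
(X,V_kYV_k^\dagger)=(e^{-\beta_2\omega_k}V_k^\dagger XV_k,Y).
\]
The anticommutator terms are self-adjoint because $V_k^\dagger V_k$ and $V_kV_k^\dagger$ commute with $H$. So $\mathcal{D}$ is self-adjoint, and so is $\Lambda=e^{\tau\mathcal{D}/2}$. The joint probability of the two outcomes is then
\begin{align*}
P_{ij}&=Z_1^{-1}e^{-\beta_1E_i}\Tr\big(\Pi_j\,\Lambda^2\Pi_i\big)\\
&=Z_1^{-1}e^{-\beta_1E_i-\beta_2E_j}(\Lambda\Pi_j,\Lambda\Pi_i).
\end{align*}
Put $A_i=Z_1^{-1/2}e^{-(\beta_1+\beta_2)E_i/2}\,e^{\beta_2H/2}\Lambda\Pi_i$. This is a product of commuting positive operators. We obtain
\begin{equation}
\label{Pij}
P_{ij}=e^{\Delta\beta(E_i-E_j)/2}\Tr(A_iA_j),
\end{equation}
which gives (\ref{cpsd}) and the DFT.

\emph{Proof of (b).} Each excited level will decay into a prescribed state of a degenerate ground level, from which the bath occasionally excites it again.

Let the ground level be $\mathbb{C}^d$, and fix $\beta_1>0$ and $K>0$. Obtain $R_i$ from $Ke^{(\beta_1+\beta_2)E_i/2}A_i$ by replacing each eigenvalue $x$ with $\lfloor x\rfloor+1$. Then
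\[
R_i=\sum_{l=1}^{N_i}|\psi_{il}\rangle\langle\psi_{il}|
\]
for unit vectors $\psi_{il}\in\mathbb{C}^d$, where $N_i=\Tr R_i$. As $\beta_2\to\infty$,
\[
\hat R_i:=e^{-(\beta_1+\beta_2)E_i/2}R_i\to KA_i .
\]
Give level $i$ the $N_i$ states $|i,l\rangle$, and take the jump operators $V_{il}=|\psi_{il}\rangle\langle i,l|$. Every excited state decays at unit rate. Excitation to level $j$ has the rate operator $\Gamma_j=e^{-\Delta\beta E_j/2}\hat R_j$. Let $\epsilon=\sum_j\|\Gamma_j\|$.

Start from $\Pi_i/N_i$ with $i\geq1$. Without excitations, the ground block $\varrho_0(t)$ of the state would be $(1-e^{-t})R_i/N_i$. The excitation part of $\mathcal{D}$ maps each state to an operator of trace norm at most $2\epsilon$. The evolution contracts the trace norm, so Duhamel's formula gives
\[
\big\|\varrho_0(t)-(1-e^{-t})R_i/N_i\big\|_1\leq2\epsilon t .
\]
The population of level $j\geq1$ obeys $\dot p_j=-p_j+\Tr(\Gamma_j\varrho_0)$. Therefore
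\[
\big|p_j(\tau)-\delta_{ij}e^{-\tau}-\vartheta\Tr(\Gamma_jR_i)/N_i\big|\leq2\epsilon\tau\|\Gamma_j\|,
\]
where $\vartheta=1-(1+\tau)e^{-\tau}$.

Let $G_{ij}=Z_1e^{-\Delta\beta(E_i-E_j)/2}P_{ij}$, which is symmetric by (\ref{Pij}). Since $Z_1P_{ij}=N_ie^{-\beta_1E_i}p_j(\tau)$, for $i,j\geq1$ we have
\begin{multline*}
\big|G_{ij}-\vartheta\Tr(\hat R_i\hat R_j)\big|\\
\leq\big(e^{\Delta\beta E_n/2-\tau}+2\epsilon\tau\|\hat R_j\|\big)\Tr\hat R_i .
\end{multline*}
Choose $\tau=\Delta\beta E_n$ and let $\beta_2\to\infty$. Since $\epsilon=O(e^{-\Delta\beta E_1/2})$, we get $G_{ij}\to K^2\Tr(A_iA_j)$. The remaining entries satisfy $G_{00}\leq d$ and $G_{0i}=G_{i0}\leq\Tr\hat R_i\to K\Tr A_i$. Dividing by $K^2$ and letting $K\to\infty$ proves (b).

\emph{Proof of (c).} Take $E_i=i$ for $i=0,\dots,5$. We use the pentagon example of Ref.~\cite{Fawzi}: for $i\geq1$, let $A_i$ project onto $(\cos\frac{\pi i}5,\sin\frac{\pi i}5)$. The sum of these projectors is $5/2$ times the identity, so $\sum_{ij}\Tr(A_iA_j)=25/2$. The ten pairs with $i-j\equiv\pm1$ modulo five contribute $\cos^2(\pi/5)$ each. By (b), quantum relaxations approach the ratio
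\begin{equation}
\frac{\sum_{k\equiv\pm1}g_k}{\sum_kg_k}=\frac{3+\sqrt5}{10}\approx0.524 .
\end{equation}
Some of them therefore violate (\ref{Horn}). \hfill$\square$

Such a distribution obeys the DFT. It also obeys (\ref{PD}), because the Fourier transform of (\ref{cpsd}) is the squared Hilbert--Schmidt norm of $\sum_je^{ikE_j}A_j$. Yet it is not a limit of entropy production laws of the classical processes in Theorem 1, with any number of states. In our construction the relevant events are rare, and we have not optimized it for experiments.

{\bf \emph{Other applications -}} Steady states obey additional inequalities, such as $\var(\Sigma)\geq2\langle\Sigma\rangle$ \cite{Horowitz}. They obey no additional inequality of the following type.

\medskip
\noindent{\bf Proposition 5.} {\it Let $\varphi$ be bounded and continuous. The inequality $\langle e^{-\Sigma/2}\varphi(\Sigma)\rangle\geq0$ holds for all stationary finite-state jump processes, with reversible and possibly multiple channels, if and only if it holds for all swap laws.}
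\medskip

\emph{Proof.} The ``if'' part is Theorem 1(a). For the converse, the DFT rewrites the average as that of $[\varphi(\Sigma)+\varphi(-\Sigma)]/[2\cosh(\Sigma/2)]$, which is bounded and continuous. By Theorem 1(c), it suffices to deduce the inequality for a relaxation with generator $L$ and initial law $p>0$.

Choose $R$ so large that $q=p-pL/R$ is a positive probability vector. Add a bit $\alpha$ that the original jumps leave unchanged. For all $s,s',\alpha$, add a channel from $(s,\alpha)$ to $(s',1-\alpha)$ with forward rate $Rq(s')$ and backward rate $\eta p(s)$. The law $p$ with a uniform bit is stationary, since $pL+R(q-p)=0$ and the backward jumps reset the system to $p$.

Paths that avoid the new channels have their original $\Sigma$, and their probabilities are multiplied by $e^{-(R+\eta)\tau}$. Every other path lies in $B$ or $B^\dagger$, where $B$ is the event that a new channel is used backward. We have $\mathbb{P}(B)\leq\eta\tau$ and $\langle e^{-\Sigma}\rangle=1$. Time reversal and the Cauchy--Schwarz inequality give
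\[
\langle e^{-\Sigma/2}1_{B^\dagger}\rangle=\langle e^{-\Sigma/2}1_B\rangle\leq\sqrt{\eta\tau}.
\]
As $\eta\to0$, the stationary average therefore tends to $e^{-R\tau}$ times the average for the relaxation. \hfill$\square$

{\bf \emph{Conclusions -}} For Markov processes with even variables under time-symmetric protocols, we classified the finite-time distributions of entropy production and currents up to weak limits. They are the mixtures of swap laws. The search for a universal bound in this class thus reduces to a problem about two independent random variables, which we solved for the uncertainty relation and for apparent violations of the second law.

The classification separates two kinds of extremal solutions of the DFT. The two-point distributions are excluded, while the distribution of maximal information on the line or a full lattice is allowed. It also provides tests that need only the histogram of $\Sigma$. A violation of (\ref{PD}), (\ref{atom}) or (\ref{Horn}) rules out every classical Markov model with even variables and that entropy production.

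Two cases remain incomplete. For steady states we determined only the inequalities of Proposition 5. For quantum relaxations, our converse describes $g$ only up to a constant factor.

\begin{thebibliography}{99}
\bibitem{Evans} D. J. Evans and D. J. Searles, Adv. Phys. {\bf 51}, 1529 (2002).
\bibitem{JW} C. Jarzynski and D. K. W\'ojcik, Phys. Rev. Lett. {\bf 92}, 230602 (2004).
\bibitem{Seifert} U. Seifert, Rep. Prog. Phys. {\bf 75}, 126001 (2012).
\bibitem{Merhav} N. Merhav and Y. Kafri, J. Stat. Mech. (2010) P12022.
\bibitem{Proesmans} K. Proesmans and C. Van den Broeck, Europhys. Lett. {\bf 119}, 20001 (2017).
\bibitem{Hasegawa} Y. Hasegawa and T. Van Vu, Phys. Rev. Lett. {\bf 123}, 110602 (2019).
\bibitem{Timpanaro} A. M. Timpanaro, G. Guarnieri, J. Goold, and G. T. Landi, Phys. Rev. Lett. {\bf 123}, 090604 (2019).
\bibitem{Hegde} A. S. Hegde, A. M. Timpanaro, and G. T. Landi, arXiv:2508.16528.
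\bibitem{SalazarViolation} D. S. P. Salazar, \emph{Detailed fluctuation theorem bounds apparent violations of the second law}, arXiv:2110.00630.
\bibitem{Salazar2026} D. S. P. Salazar, \emph{Bounds for apparent second-law violations in quantum trajectories}, arXiv:2608.10118.
\bibitem{Salazar} D. S. P. Salazar, \emph{Information bound for entropy production from the detailed fluctuation theorem}, arXiv:2010.04835.
\bibitem{Barato} A. C. Barato and U. Seifert, Phys. Rev. Lett. {\bf 114}, 158101 (2015).
\bibitem{Horowitz} J. M. Horowitz and T. R. Gingrich, Phys. Rev. E {\bf 96}, 020103(R) (2017).
\bibitem{Pigolotti} S. Pigolotti, I. Neri, \'E. Rold\'an, and F. J\"ulicher, Phys. Rev. Lett. {\bf 119}, 140604 (2017).
\bibitem{Campisi} M. Campisi, J. Pekola, and R. Fazio, New J. Phys. {\bf 17}, 035012 (2015).
\bibitem{Sacchi} M. F. Sacchi, \emph{Multilevel quantum thermodynamic swap engines}, arXiv:2106.15897.
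\bibitem{OS} K. Osterwalder and R. Schrader, Commun. Math. Phys. {\bf 31}, 83 (1973).
\bibitem{Neeb} K.-H. Neeb and G. \'Olafsson, \emph{Reflection Positivity: A Representation Theoretic Perspective}, arXiv:1802.09037.
\bibitem{Nishiyama} T. Nishiyama, \emph{On relations between tight bounds for symmetric $f$-divergences and binary divergences}, preprint (2022).
\bibitem{SalazarQRE} D. S. P. Salazar, \emph{Quantum relative entropy uncertainty relation}, arXiv:2309.09990.
\bibitem{Khajavi} N. T. Khajavi and A. Kuh, \emph{The quality of the covariance selection through detection problem and AUC bounds}, preprint (2016).
\bibitem{Hall} M. Hall and M. Newman, Proc. Cambridge Philos. Soc. {\bf 59}, 329 (1963).
\bibitem{Levy} A. Levy and M. Lostaglio, arXiv:1909.11116.
\bibitem{Oliveira} A. de Oliveira Junior, J. B. Brask, and P. Lipka-Bartosik, arXiv:2408.06418.
\bibitem{Davies} E. B. Davies, Commun. Math. Phys. {\bf 39}, 91 (1974).
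\bibitem{Laurent} M. Laurent and T. Piovesan, SIAM J. Optim. {\bf 25}, 2461 (2015).
\bibitem{Fawzi} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, Math. Program. {\bf 153}, 133 (2015).
\end{thebibliography}

\end{document}
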